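# Climbing the staircase without depth: How rounding can guide shallow learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Staircase functions were introduced to explain how a deep network builds high-degree features from lower-degree ones, using one layer per degree. This paper shows that one hidden layer is enough. We prove that a two-layer ReLU network with a sparse i.i.d. initialization learns every sparse staircase function, of any degree, in polynomial time. Training is layerwise SGD, with the hidden weights stored in fixed precision and rounded stochastically. The hidden layer is trained on labels whose quadratic part has been subtracted, and half of the inputs must be irrelevant, which can be arranged by padding. The proof shows that the last bits of a neuron's weights encode a monomial, and that rounded SGD moves this monomial by a reversible random walk on the Fourier support of the target. With a sinusoidal activation, a single stage of rounded SGD suffices, with no subtraction or padding. That network also learns the truncated staircases that were conjectured to be hard for gradient descent on regular networks.

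## 1 Introduction

A basic model of hierarchical learning is the staircase function on the uniform hypercube $\{-1,1\}^n$,
$$S_k(x)=x_1+x_1x_2+\dots+x_1x_2\cdots x_k .$$
Abbe, Boix-Adsera, Brennan, Bresler and Nagaraj [1] proved that functions of this kind are learned in polynomial time by a network of depth $n$. Each layer multiplies the monomials found by the previous layer by one more input. Yet a small two-layer network can represent any monomial. The depth is therefore spent on finding the monomials, and we are led to the following question:

> *Does it take a deep network to climb a tall staircase?*

We want an answer for the whole class considered in [1], with no exponential dependence on the degree. We also want a standard activation and a homogeneous random initialization, so that no algorithm can be built into the initial weights.

Write $\chi_S(x)=\prod_{i\in S}x_i$ and $\hat g(S)=\mathbb E[g\chi_S]$. The *spectrum* of $g$ is $\{S:\hat g(S)\ne0\}$. We regard it as a graph, with $S\sim S'$ if $|S\triangle S'|=1$.

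**The case for depth** A deep network stores the feature $x_1\cdots x_j$ in a neuron that the next layer can read. In a two-layer network, no hidden neuron can read another. The usual two-layer analyses avoid this problem by finding the $P$ relevant coordinates and then fitting an arbitrary function of them. This costs at least $2^P$, so it cannot go beyond logarithmic degree in polynomial time.

**Climbing in the last bit** A neuron with integer weights $w$ carries a set,
$$S(w)=\{i: w_i\text{ is odd}\}.$$
Under suitable conditions, we show that the gradient in $w_i$ is proportional to $\pm\hat g(S(w)\triangle\{i\})$, up to a small error. Stochastic rounding changes $w_i$ by one unit with probability proportional to the size of this gradient. Thus $S(w)$ performs a random walk along the spectrum, and a single neuron can travel the whole staircase.

**Main results** We work with the class defined in [1].

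**Definition 1.1** (Staircase property [1]). A function $g:\{-1,1\}^n\to\mathbb R$ is an *$s$-sparse $[1/M,M]$-staircase* if:

- its spectrum has at most $s$ sets, each with $|\hat g(S)|\in[1/M,M]$;
- every set of size at least two in the spectrum is obtained from another set in the spectrum by adding one element.

**Theorem 1.2** (Informal statement of Theorem 2.1). *A two-layer ReLU network, trained layerwise by SGD with stochastic rounding after simple preprocessing, learns every $s$-sparse $[1/M,M]$-staircase in $\mathrm{poly}(n,s,M)$ time and samples.*

**Theorem 1.3** (Informal statement of Theorem 3.1). *With a sinusoidal activation and a frozen output layer, SGD with stochastic rounding learns every sparse polynomial with a connected spectrum, provided that the initial sets $S(w)$ lie in the spectrum.*

### 1.1 Related Work

**Deep networks** The guarantee of [1] uses $n$ layers of quadratic neurons. Ren, Wang and Lee [2] treat a larger class, in which a monomial may be a product of several earlier ones. Their depth also grows with the number of levels of the hierarchy. They prove a lower bound for constant depth, assuming analytic activations and small weight norms. Our networks fall outside those assumptions.

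**Two-layer networks** Abbe, Boix-Adsera and Misiakiewicz [3, 4] obtain sharp dependence on $n$ for targets with a fixed or slowly growing number $P$ of relevant coordinates. The exponential cost in $P$ persists in recent work on related models. Cornacchia and Massoulié [5], for instance, ask whether extra depth can remove it in their setting. To our knowledge, no polynomial-time guarantee was known for the full class of Definition 1.1 on a randomly initialized network of constant depth.

**Discrete and sparse initializations** ReLU neurons with Rademacher weights correlate with parities of degree $n-O(1)$. This was exploited in [6, 7], and it is the closest precursor of our Lemma B.2. There the useful features are present at initialization. Here they must be found among exponentially many candidates. We follow [8] in using a sparse initialization and large width to obtain some well-placed neurons. The fact that one sinusoidal neuron computes a parity is well known; see [9].

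**Stochastic rounding** This is a standard device in low-precision training [10]. Li et al. [11] observed that it turns SGD into a Markov chain that keeps exploring as the learning rate goes to zero. They identified this as a weakness. For staircases, the same exploration does the work of depth. The particle system in Section 3 is a signed variant of the partial exclusion process [12].

### 1.2 Organization

Section 2 describes the ReLU network and states its guarantee. Section 3 treats connected spectra and truncated staircases. Section 4 discusses limitations. The appendices contain complete proofs.

## 2 Two-layer ReLU networks provably learn staircases of any degree

### 2.1 Architecture

The network is fully connected and has width $W$:
$$f(x;a,w)=\sum_{j=1}^W a_j\,\sigma(\langle w_j,x\rangle+b_j),\qquad \sigma(t)=\max(t,0).$$
All parameters are initialized independently:

- With probability $p$, the weight $w_{ji}$ is drawn uniformly from $\{-2K,\dots,2K\}$. Otherwise it is zero.
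- The bias $b_j$ is uniform on $\{-\frac12,\frac12\}$ and is never trained.
- The output weight $a_j$ is uniform on $\{-\eta,0,\eta\}$.

The initialization is thus symmetric and i.i.d. within each layer. Hidden weights will remain integers, so no preactivation is ever zero.

The integer scale is only a convention. After dividing $w,b$ by $2K$ and multiplying $a$ by $2K$, the hidden weights are fixed-point numbers initialized in $[-1,1]$.

### 2.2 Loss function

We use the square loss with no regularization:
$$\ell(a,w)=\tfrac12\,\mathbb E_x\big[(f(x;a,w)-g(x))^2\big].$$

### 2.3 Training

Stochastic rounding is the map $\mathrm{SR}(t)=\lfloor t+\zeta\rfloor$, where $\zeta$ is uniform on $[0,1)$. It satisfies $\mathbb E\,\mathrm{SR}(t)=t$. We apply it independently to each entry.

> **Algorithm 1: RoundedSGD**
>
> Repeat $T$ times:
> 1. Draw $B$ fresh samples, and let $\hat\ell$ be their average square loss.
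> 2. Update all hidden weights by $w\leftarrow \mathrm{SR}(w-\alpha\nabla_w\hat\ell)$.

> **Algorithm 2: TrainShallow**
>
> 1. From $B$ samples, compute the empirical Fourier coefficients of $g$ of degree at most two. Let $g_0$ be the resulting polynomial.
> 2. Run RoundedSGD on the labels $g(x)-g_0(x)$.
> 3. Freeze $w$. Run $T'$ steps of ordinary single-sample SGD on $a$, with step size $\alpha'$ and labels $g(x)$. Return the average of the iterates $a^0,\dots,a^{T'-1}$.

Line 1 is the analogue of a preprocessing step in [13], which removes the affine part of the labels. The polynomial $g_0$ is not part of the returned network.

### 2.4 Theoretical result

**Theorem 2.1.** *There is a universal constant $C$ such that the following holds. Let $\epsilon,\delta\in(0,1)$ and $n\ge C\log(2sM/(\epsilon\delta))$. Let $g$ be an unknown $s$-sparse $[1/M,M]$-staircase that depends on at most $n/2$ coordinates. There are hyperparameters, depending only on $n,s,M,\epsilon,\delta$, for which Algorithm 2 achieves $\ell(a,w)\le\epsilon$ with probability at least $1-\delta$. The running time, the number of samples, the hyperparameters and their inverses are all at most $\mathrm{poly}(n,s,M,1/\epsilon,1/\delta)$.*

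The conditions on $n$ exclude no staircase. We can append independent random bits to each input until both hold. After training, we fix those bits at a random value and absorb them into the biases. This preserves the expected loss, so Markov's inequality gives the same guarantee once $\epsilon$ and $\delta$ are decreased polynomially. Hence the entire class of [1], including $S_n$, is learned with one hidden layer.

### 2.5 Proof overview

Take $g=S_k$. Consider a neuron with weights $\pm1$ on $x_1,x_2,x_3$, large even weights on logarithmically many irrelevant inputs, and zeros elsewhere. An inverse-polynomial fraction of the neurons start in this way.

**Step 1:** The irrelevant inputs add noise to the preactivation. Near zero, this noise is almost uniform on a coset of $4\mathbb Z$. Averaging the ReLU over it gives a quadratic function plus a ripple of period 4. The quadratic part is orthogonal to the labels in line 2. The ripple is a multiple of $\chi_{S(w)}$, with amplitude about $1/K$.

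**Step 2:** Suppose that $S(w)=\{1,\dots,j\}$. Then only the gradients in $w_j$ and $w_{j+1}$ can be significant. Rounding eventually changes one of these weights by a unit, and the neuron moves one stair down or up. The walk mixes in polynomial time, so every stair of degree at least three ends up with many neurons.

**Step 3:** The output layer averages the neurons on each stair. This removes their dependence on the irrelevant inputs and leaves the desired monomial, up to a quadratic polynomial that other neurons cancel.

**Staying on the staircase:** A constant chance of a wrong move at each stair would leave exponentially few neurons at the top. Large initial weights prevent this. The useful gradients have order $1/K$, while all others have order $1/K^2$. For a large polynomial $K$, the neuron is unlikely to make even one wrong move.

## 3 General connected spectra

### 3.1 Extension to single-stage training

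If the activation is itself periodic, then the ripple is all there is. Let
$$\sigma(t)=\sqrt2\,\sin(\pi t/2),\qquad b_j\in\{-\tfrac12,\tfrac12\},\qquad a_j\in\{-\eta,\eta\},$$
with arbitrary signs. We run only Algorithm 1, on the original labels. The neurons now interact through the residual, and their movement alone must fit the target.

**Theorem 3.1.** *Suppose that the spectrum of $g$ is connected and has between $2$ and $s$ sets, each with $|\hat g(S)|\in[1/M,M]$. Suppose that it contains $S(w_j)$ for every initial weight vector $w_j\in\mathbb Z^n$. For $\epsilon,\delta\in(0,1)$, there are $W,\eta,\alpha,B,T$, depending only on $n,s,M,\epsilon,\delta$ and polynomially bounded as in Theorem 2.1, such that Algorithm 1 achieves $\ell\le\epsilon$ with probability at least $1-\delta$.*

With $w=0$, this covers every nonconstant staircase, without any condition on $n$. If $\hat g(\emptyset)=0$, we give the network a fixed output bias of $-1$, which puts $\emptyset$ in the spectrum. The theorem also covers chains that go both up and down in degree.

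### 3.2 Truncated staircases

Consider the truncated staircase
$$S_{j\to n}(x)=\sum_{i=j}^n x_1\cdots x_i .$$
(We index it as in the discussion in [1, Section 1.1], where the full parity is always present.) That paper conjectures that regular networks trained by gradient descent cannot learn $S_{j\to n}$ when $\min(j,n-j)\to\infty$. Regularity requires a homogeneous architecture and symmetric i.i.d. edge weights. The conjecture fails when the updates are rounded stochastically.

**Corollary 3.2.** *For every $1\le j<n$, Algorithm 1 learns $S_{j\to n}$, under any permutation of the inputs, in polynomial time on a regular two-layer network.*

*Proof.* Draw the $w_{ji}$ uniformly from $\{-1,1\}$. Every neuron starts at $[n]$, which is an endpoint of the path formed by the spectrum, so Theorem 3.1 applies. Choose the signs of $a_j,b_j$ at random and absorb $\eta$ into the activation. Then all edge weights are i.i.d. Rademacher. ∎

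## 4 Limitations

Rounding is essential to our proofs. We make no claim about SGD in exact arithmetic, and Corollary 3.2 does not settle the conjecture in that setting. Nor do we suggest that this mechanism explains the ResNet experiments of [1]. The exponents are large, and in Theorem 2.1 only an inverse-polynomial fraction of the neurons are shown to climb. We do not know whether ReLU networks admit a single-stage guarantee like Theorem 3.1.

## A Formal Theorem Statement

Throughout the appendices, let $\kappa=\lceil C_0\,nsM/(\epsilon\delta)\rceil$ for a sufficiently large universal constant $C_0$. In particular, $\sum_S|\hat g(S)|\le\kappa$.

**Theorem A.1.** *For a sufficiently large universal integer $c$, set*
$$K=\kappa^{30},\qquad m=\lceil50\ln K\rceil,\qquad p=m/n,\qquad T=\kappa^{37},\qquad W=\kappa^c .$$
*With $R=\kappa^{39}$, $\nu=1/(\kappa^3WT)$ and $\gamma=\kappa^{-2}$, set*
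$$\eta=\frac{\nu}{WR},\qquad \alpha=\frac\gamma\eta,\qquad B=\frac{\kappa^8}{\nu^2},\qquad \alpha'=\frac1{2WR^2},\qquad T'=\frac W{\alpha'}.$$
*Suppose that $n\ge2m$, and that $g$ is an $s$-sparse $[1/M,M]$-staircase depending on at most $n/2$ coordinates. Then Algorithm 2 achieves $\ell\le1/\kappa$ with probability $1-O(1/\kappa)$.*

Constants hidden in $O(\cdot)$, including those in exponents, depend on neither $C_0$ nor $c$. The hypothesis of Theorem 2.1 gives $n\ge 2m$ when $C$ is large, so Theorem A.1 implies Theorem 2.1.

### A.1 Basic definitions

Let $I$ be the set of coordinates on which $g$ depends. Write $g=g_{\le2}+h$, where $h$ consists of the terms of degree at least three. Let $\mathcal S$ be the spectrum of $h$. By the staircase property, every connected component of $\mathcal S$ contains a set of size three.

When discussing one neuron, we drop the index $j$ and write
$$z=\langle w,x\rangle+b,\qquad G_i=\mathbb E_x[h(x)\,\sigma'(z)\,x_i].$$

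Put $U=\kappa^9$. Let $v\in\{-K,\dots,K\}^n$ vanish on $I$ and have at most $m$ nonzero entries. Define
$$Y=\langle v,x\rangle,\qquad \Lambda=\Big\{t\in\mathbb Z:|t|\le U,\ t\equiv\sum_lv_l \pmod 2\Big\},\qquad q=\frac1\pi\int_{-1/K}^{1/K}\prod_l\cos(\omega v_l)\,d\omega .$$
The integrand lies in $(0,1]$, and it is at least $1/2$ when $|\omega|\le1/(K\sqrt m)$. Therefore
$$\frac1{\kappa K}\le q\le\frac1K.\tag{1}$$

**Definition A.2** (Flat vector). Such a vector $v$ is *flat* if, for all $t\in\Lambda$ and $l\notin I$,
$$|\mathbb P(Y=t)-q|\le U/K^2\qquad\text{and}\qquad|\mathbb E[x_l\mathbf 1(Y=t)]|\le U/K^2 .$$

**Definition A.3** (Good neuron). A neuron is *good* if $w=u+2v$, where $v$ is flat and $u$ is an integer vector supported on $I$ with $\|u\|_1\le U$. We say that it is *at* the set $S(w)\subseteq I$.

We use two elementary couplings.

**Claim A.4.**

1. *With a common $\zeta$, we have $\mathbb P(\mathrm{SR}(t)\ne\mathrm{SR}(t'))\le|t-t'|$.*
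2. *Suppose one experiment selects each index $i$ independently with probability $p_i$. Suppose another selects at most one index, choosing $i$ with probability $p_i'$. They can be coupled to agree except with probability $\sum_i|p_i-p_i'|+2(\sum_ip_i)^2$.*

*Proof.* For the first part, the two roundings are ordered integers, and the expectation of their absolute difference is $|t-t'|$. For the second, let $\Gamma=\sum_ip_i$. The first experiment selects exactly $\{i\}$ with probability in $[p_i(1-\Gamma),p_i]$. It selects two or more indices with probability at most $\Gamma^2$. The total variation distance is at most the sum of the discrepancies over nonempty outcomes. ∎

### A.2 Proof organization

Appendix B computes the output and the gradient of a good neuron. Appendix C shows that good neurons reach every set in $\mathcal S$. Appendix D analyzes the output layer and proves Theorem A.1. Appendix E proves Theorem 3.1, using only Claim A.4.

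## B Good neurons detect the monomial in their last bits

**Lemma B.1** (Random vectors are flat). *Let $A\subseteq[n]\setminus I$ have size $m$. Let the entries of $v$ be independent and uniform on $\{-K,\dots,K\}$ on $A$, and zero elsewhere. Then $v$ is flat with probability at least $1/2$.*

*Proof.* For $t\in\Lambda$, the integer $Y-t$ is even. Hence $\mathbf 1(Y=t)=\frac1\pi\int_{-\pi/2}^{\pi/2}e^{\mathrm i\omega(Y-t)}d\omega$, and
$$\mathbb P(Y=t)=\frac1\pi\int_{-\pi/2}^{\pi/2}\cos(\omega t)\prod_{l}\cos(\omega v_l)\,d\omega,$$
$$\mathbb E[x_l\mathbf 1(Y=t)]=\frac1\pi\int_{-\pi/2}^{\pi/2}\sin(\omega t)\sin(\omega v_l)\prod_{l'\ne l}\cos(\omega v_{l'})\,d\omega .$$
The second expression vanishes for $l\notin A$. Both $|1-\cos\omega t|$ and $|\sin\omega t|$ are at most $U|\omega|$. So the range $|\omega|\le1/K$ contributes $q$ to the first expression and $0$ to the second, each with error at most $U/(\pi K^2)$.

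The remaining range contributes at most $\Theta/\pi$ in absolute value, where
$$\Theta=\sum_{l\in A}\int_{1/K\le|\omega|\le\pi/2}\ \prod_{l'\in A\setminus\{l\}}|\cos(\omega v_{l'})|\,d\omega .$$
On this range $|\sin\omega|\ge2/(\pi K)$, so
$$\mathbb E_v\cos^2(\omega v_l)=\frac12+\frac{\sin((2K+1)\omega)}{2(2K+1)\sin\omega}\le\frac12+\frac\pi8<0.95^2 .$$
By Cauchy–Schwarz and independence, $\mathbb E\,\Theta\le\pi m\,(0.95)^{m-1}$. This is at most $K^{-2}/2$, because $0.95^m\le K^{-2.5}$. Markov's inequality gives $\Theta\le K^{-2}$ with probability at least $1/2$, and then $v$ is flat. ∎

**Lemma B.2** (Output and gradient). *For a good neuron at $S$, uniformly in $x_I$,*
$$\mathbb E[\sigma(z)\mid x_I]=\pm\frac q8\,\chi_S(x)+Q(x_I)+O(U^3/K^2),\tag{2}$$
*where $Q$ has degree at most two. The sign depends only on $u$, $b$ and $\Lambda$. Moreover, for every $i\in[n]$,*
$$|G_i|=\frac q4\,|\hat h(S\triangle\{i\})|+O(\kappa U^2/K^2).\tag{3}$$

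*Proof.* Write $z=k+2Y$, where $k=\langle u,x\rangle+b$. Then $k$ is a function of $x_I$, the variable $Y$ is independent of $x_I$, and $|k|<2U$. When $|Y|>U$, the sign of $z$ is the sign of $Y$.

Let $\Psi(k)=\sum_{t\in\Lambda}\sigma(k+2t)$. Since $|\Lambda|\le U+1$, flatness gives
$$\begin{aligned}
\mathbb E[\sigma(z)\mid x_I]&=k\,\mathbb P(Y>U)+2\,\mathbb E[Y\mathbf 1(Y>U)]+q\Psi(k)+O(U^3/K^2),\\
\mathbb E[\sigma'(z)\mid x_I]&=\mathbb P(Y>U)+q\Psi'(k)+O(U^2/K^2),\\
\mathbb E[x_l\sigma'(z)\mid x_I]&=\mathbb E[x_l\mathbf 1(Y>U)]+O(U^2/K^2)\qquad(l\notin I).
\end{aligned}\tag{4}$$

On $(-2U,2U)$, the function $\Psi$ is piecewise linear. Its slope increases by one at each point of a coset of $4\mathbb Z$ consisting of even integers. Let $y\in[0,4)$ be the distance from $k$ down to this coset. The function $\frac18(k^2+y(4-y))$ is continuous and piecewise linear, with the same changes of slope. Hence
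$$\Psi(k)=\text{affine}(k)+\frac{k^2+y(4-y)}8,\qquad \Psi'(k)=\text{const}+\frac{k-y}4 .\tag{5}$$

Now $k(x)=k(1,\dots,1)-2\sum_{i:x_i=-1}u_i$. So $k(x)$ takes two values modulo 4, and $\chi_S(x)$ determines which one. Since $k$ is a half-integer, the possible values of $y$ are either $\{\frac12,\frac52\}$ or $\{\frac32,\frac72\}$. In both cases,
$$y=\text{const}\pm\chi_S(x),\qquad y(4-y)=\tfrac{11}4\pm\chi_S(x).$$
Substituting into (5) and the first line of (4) proves (2).

The second line of (4) becomes an affine function of $x_I$, plus $\pm\frac q4\chi_S$, plus the error. The function $h$ is orthogonal to the product of $x_i$ with any affine function, and $|h|\le\kappa$. This proves (3) for $i\in I$. For $i\notin I$, use the third line of (4), together with $\mathbb Eh=0$ and $\hat h(S\triangle\{i\})=0$. ∎

## C Correctness of RoundedSGD: reaches every monomial

### C.1 Reduction to independent neurons

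In the *population dynamics*, each neuron is updated independently by
$$w_i\leftarrow\mathrm{SR}\big(w_i+\gamma\,\mathrm{sgn}(a)\,G_i\big),\qquad i\in[n].$$
A neuron with $a=0$ never moves. For any other neuron, each weight independently changes by one unit with probability $\gamma|G_i|$.

**Lemma C.1.** *Line 2 of Algorithm 2 can be coupled to agree with the population dynamics for all $T$ steps, except with probability $O(1/\kappa)$. In the population dynamics, all preactivations are bounded by $R$.*

*Proof.* There are at most $\kappa^2$ coefficients in $g_0$, each with standard deviation at most $\kappa/\sqrt B$. Thus $\mathbb E\|g_0-g_{\le2}\|_\infty\le\nu/\kappa$. Except with probability $1/\kappa$, this norm is at most $\nu$. Condition on that event.

The actual update is $w_i\leftarrow\mathrm{SR}(w_i+\gamma\,\mathrm{sgn}(a)\tilde G_i)$, where $\tilde G_i$ is the minibatch average of $(g-g_0-f)\sigma'(z)x_i$. We claim that every weight changes by at most one per step. If this has held so far, then $|z|\le n(2K+T)+1\le R$, and so $|f|\le\eta WR=\nu$. It follows that $\gamma|\tilde G_i|\le\gamma(\kappa+2\nu)\le1$, which continues the induction. The same bound on $z$ holds in the population dynamics.

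Given the past, $\mathbb E|\tilde G_i-G_i|\le2\nu+\kappa/\sqrt B\le3\nu$. By Claim A.4 and a union bound, the two processes disagree with probability at most $3\nu WnT=O(1/\kappa)$. ∎

From now on we use the population dynamics, under which the neurons are i.i.d.

### C.2 A good neuron performs a random walk on the spectrum

**Lemma C.2.** *Suppose a neuron with $a\ne0$ starts good at $S_0\in\mathcal S$, with $\|u\|_1=3$. For every $S$ in the component $\mathcal C$ of $S_0$, the neuron is good and at $S$ at time $T$ with probability at least $1/(2\kappa^2)$.*

*Proof.* Consider the Markov chain on $\mathcal C$, started at $S_0$, with
$$P(S,S')=\frac{\gamma q}4|\hat h(S')|\qquad\text{for }S'\sim S,$$
and with the remaining probability assigned to staying put.

*Coupling.* By (1), the expected number of jumps of the chain is at most $T\gamma q\kappa/4\le\kappa^6/4$. So it makes more than $U-3$ jumps with probability at most $\kappa^{-3}$. Jumps use only coordinates in $I$. Therefore, as long as the neuron has changed exactly the coordinates used by the chain, and there have been at most $U-3$ jumps, it remains good with the same $v$.

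At such a time, (1) and (3) give $\sum_i|G_i|\le\kappa/K$. By Claim A.4 and (3), the next step can be coupled except with probability
$$O(\gamma n\kappa U^2/K^2)+2(\gamma\kappa/K)^2=O(U^2/K^2).$$
Over $T$ steps, these probabilities add up to $O(\kappa^{-5})$.

*Mixing.* We may assume $|\mathcal C|\ge2$. The chain is reversible with respect to the distribution $\mu(S)\propto|\hat h(S)|$. For every set and every edge,
$$\mu(S)\ge\frac1{sM^2}\ge\kappa^{-2},\qquad \mu(S)P(S,S')\ge\frac{\gamma q}{4sM^3}.$$
For any $F:\mathcal C\to\mathbb R$, apply Cauchy–Schwarz along a simple path from its minimum to its maximum. This gives
$$\mathrm{Var}_\mu F\le s\sum_{\text{edges}}(F(S)-F(S'))^2 .$$
The spectral gap $\lambda$ is therefore at least $\gamma q/(4s^2M^3)\ge\kappa^{-36}/4$.

A reversible chain with holding probabilities at least $1/2$ satisfies
$$|P^T(S_0,S)-\mu(S)|\le\sqrt{\mu(S)/\mu(S_0)}\,e^{-\lambda T};$$
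see [14, Chapter 12]. Here the right side is at most $\kappa e^{-\kappa/4}$. The probability in the lemma is thus at least $\kappa^{-2}-\kappa e^{-\kappa/4}-\kappa^{-3}-O(\kappa^{-5})$, which suffices. ∎

### C.3 Enough neurons start well

For $S\in\mathcal S$, let $E_S$ be the event that a given neuron is good and at $S$ at time $T$.

**Lemma C.3.** *For every $S\in\mathcal S$, we have $\mathbb P(E_S)\ge\kappa^{-O(1)}$.*

*Proof.* Choose a set $S_0$ of size three in the component of $S$. Consider the event that the weights drawn at initialization are exactly those in $S_0$ and $m$ others outside $I$. Since $n-|I|\ge n/2\ge m$ and $p\le1/2$, its probability is
$$\binom{n-|I|}{m}p^{m+3}(1-p)^{n-m-3}\ge2^{-m}p^3e^{-2m}.$$
Given this event, the three weights in $S_0$ equal $\pm1$ with probability $(2/(4K+1))^3$. The other $m$ weights are all even with probability at least $2^{-m}$. Given that they are even, they form twice a flat vector with probability at least $1/2$, by Lemma B.1. Finally, $a\ne0$ with probability $2/3$.

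Since $m=O(\log\kappa)$, the product of these probabilities is $\kappa^{-O(1)}$. Now apply Lemma C.2. ∎

## D Correctness of TrainShallow (proof of Theorem A.1)

**Lemma D.1** (The trained features suffice). *With probability $1-O(1/\kappa)$, there is a vector $a^*$ with $\|a^*\|_1\le\kappa^{O(1)}$ and $\ell(a^*,w)=O(\kappa^{-2})$.*

*Proof.* For a good neuron, let $\rho=\pm q/8$ be the coefficient of $\chi_S$ in (2). Define a function of the final parameters of a neuron by
$$\beta=\sum_{S\in\mathcal S}\frac{\hat h(S)}{\mathbb P(E_S)\,\rho}\,\mathbf 1_{E_S},$$
with $\beta=0$ if the neuron is not good. By (1) and Lemma C.3, $|\beta|\le\kappa^{O(1)}$. Let $F(x)=\mathbb E[\beta\,\sigma(\langle w,x\rangle+b)]$, where the expectation is over the neuron.

Changing the sign of $w_l$, for $l\notin I$, changes the sign of $G_l$ and preserves the other $G_i$. The initialization and the rounding are symmetric, so the law of the final neuron is invariant under this change. The value of $\beta$ is invariant too. Hence $F$ depends only on $x_I$, and in its definition we may replace $\sigma(z)$ by $\mathbb E_x[\sigma(z)\mid x_I]$. By (1) and (2),
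$$F=h+\bar Q+O\Big(\frac{\kappa U^3}{qK^2}\Big)=h+\bar Q+O(1/\kappa),$$
where $\bar Q$ has degree at most two. The functions $F$ and $h$ are bounded by $\kappa^{O(1)}$, so the same is true of $\bar Q$ and its Fourier coefficients.

Since the neurons are i.i.d.,
$$\mathbb E\,\Big\|\frac1W\sum_j\beta_j\sigma(z_j)-F\Big\|_{L^2}^2\le\frac{\kappa^{O(1)}}W .$$
For large $c$, the norm is at most $1/\kappa$ except with probability $1/\kappa$.

It remains to represent $g_{\le2}-\bar Q$. Every monomial of degree at most two is a signed sum of four indicators of the form
$$\mathbf 1(x_i=\xi,\ x_{i'}=\xi')=\tfrac23\,\sigma(\xi x_i+\xi'x_{i'}-\tfrac12),\qquad i\ne i',\quad \xi,\xi'\in\{-1,1\}.$$
A neuron is initialized with these parameters and with $a=0$ with probability at least $\frac16(p/(4K+1))^2e^{-2m}=\kappa^{-O(1)}$. Such a neuron never moves. For large $c$, all $O(n^2)$ types occur except with probability $1/\kappa$. Together they represent $g_{\le2}-\bar Q$ exactly, with coefficients of total size $\kappa^{O(1)}$. Adding these coefficients to the vector $(\beta_j/W)_j$ gives $a^*$. ∎

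*Proof of Theorem A.1.* Condition on the events of Lemmas C.1 and D.1. Line 3 is least-squares SGD on a feature vector $\Phi(x)$ with $\alpha'\|\Phi(x)\|^2\le1/2$. Let $e$ and $e_*$ be the prediction errors of $a^t$ and $a^*$ on the current sample. Then $a^{t+1}=a^t-\alpha'e\Phi$, so
$$\|a^{t+1}-a^*\|^2-\|a^t-a^*\|^2\le-2\alpha'e(e-e_*)+\tfrac12\alpha'e^2\le-\tfrac12\alpha'e^2+\alpha'e_*^2 .$$
Take expectations, sum over $t$, and use convexity. The average iterate $\bar a$ satisfies
$$\mathbb E\,\ell(\bar a,w)\le2\ell(a^*,w)+\frac{\|a^0-a^*\|^2}{\alpha'T'}\le O(\kappa^{-2})+\frac{\kappa^{O(1)}}W,$$
where we used $\|a^0\|\le1$. For large $c$ this is $O(\kappa^{-2})$. Markov's inequality completes the proof. ∎

## E Correctness of RoundedSGD on sinusoidal networks (proof of Theorem 3.1)

In this appendix, $\mathcal S$ is the whole spectrum of $g$, and $r=g-f$ is the residual. We set
$$\eta=\kappa^{-9},\qquad W=2\kappa^{10},\qquad \gamma:=\tfrac\pi2\alpha\eta=\kappa^{-27},\qquad T=\kappa^{31},\qquad B=\kappa^{34}.$$

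### E.1 Reduction to a particle system

The activation equals $\pm1$ at half-integers, and it satisfies
$$\sigma(t+2)=-\sigma(t),\qquad \sigma'(t)=\tfrac\pi2\sigma(t+1),\qquad \sigma(t+\xi)=\xi\,\sigma(t+1)\quad(\xi=\pm1).$$
So a neuron at $S=S(w)$ outputs exactly $\pm\eta\chi_S$. In particular, $\sum_S|\hat r(S)|\le3\kappa$ at all times.

Let $S'=S\triangle\{i\}$. The population step in $w_i$, before rounding, is
$$\gamma\,\mathrm{sgn}(a)\,\mathbb E[r\,x_i\,\sigma(z+1)]=\pm\gamma\,\hat r(S').$$
Suppose that $w_i$ alone moves by one unit in the direction $\xi$ of this step. The new output is $a\xi x_i\sigma(z+1)$, which correlates positively with $r$. It therefore equals $\eta\,\mathrm{sgn}(\hat r(S'))\chi_{S'}$.

Define the *particle system* to be the process that makes at most one such move per step. A given neuron at $S$ moves to a given neighbor $S'$ with probability $\gamma|\hat r(S')|$. The total probability of a move is $\Gamma\le3\kappa\gamma W$. By the two parts of Claim A.4, Algorithm 1 agrees with this process except with probability
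$$T\Big(\frac{3\kappa\gamma\,Wn}{\sqrt B}+2(3\kappa\gamma W)^2\Big)=O(1/\kappa).$$
If all neurons are in $\mathcal S$, then $\hat r$ vanishes outside $\mathcal S$. By induction, no neuron of the particle system ever leaves $\mathcal S$.

### E.2 A weighted loss decreases in expectation

For $S\in\mathcal S$, let $c_S=|\hat g(S)|$, and let $\theta_S=\hat r(S)/\hat g(S)$ be the fraction of the coefficient that remains to be learned. We track
$$V=\sum_{S\in\mathcal S}c_S\theta_S^2 .$$

**Lemma E.1.** *From any state with all neurons in $\mathcal S$, one step of the particle system satisfies*
$$\mathbb E\,\Delta V\le-\frac{\gamma}{3\kappa^3}V+12\gamma\eta\kappa^3 .$$

*Proof.* Let $N_S$ be $\eta$ times the number of neurons at $S$, and define $e_S=N_S-c_S(1-\theta_S)$. We have $e_S\ge0$, since $|c_S(1-\theta_S)|=|\hat f(S)|\le N_S$. Counting arrivals and departures gives
$$\mathbb E\,\Delta\hat f(S)=\gamma\sum_{S'\sim S}\big(N_{S'}\hat r(S)-\hat f(S)|\hat r(S')|\big).$$

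A move changes two Fourier coefficients by $\eta$ each. So the terms of $\mathbb E\,\Delta V$ that are quadratic in the increments sum to at most $2\eta^2M\Gamma\le12\gamma\eta\kappa^3$. The linear terms sum to $-2\gamma\mathcal D$, where
$$\mathcal D=\sum_{\text{edges }\{S,S'\}}c_Sc_{S'}D(\theta_S,\theta_{S'})+\sum_S\sum_{S'\sim S}c_S\theta_S^2\,e_{S'},$$
$$D(u,v)=u^2(1-v)+v^2(1-u)-u(1-u)|v|-v(1-v)|u| .$$
The function $D$ is symmetric, and there are three cases:

- If $u,v\ge0$, then $D=(u-v)^2$.
- If $u<0\le v$, then $D=u^2+v^2-2uv^2\ge u^2+v^2$.
- If $u,v<0$, then $D=u^2(1-v)+v^2(1-u)+uv(2-u-v)\ge u^2+v^2$.

Thus every term of $\mathcal D$ is nonnegative, and
$$\sum_{\text{edges}}(\theta_S-\theta_{S'})^2\le2M^2\mathcal D.\tag{6}$$

Next, we find a set $S_*$ with $\theta_{S_*}^2\le M^2\mathcal D$. Recall that every set in $\mathcal S$ has a neighbor. If some $\theta_S$ is negative, then the last two cases show that $S_*=S$ works. Otherwise,
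$$\sum_Se_S\ge\eta W-\sum_Sc_S\ge\kappa .$$
In that case some $e_{S'}$ is at least $1$, and any neighbor of $S'$ can serve as $S_*$.

Join any $S\in\mathcal S$ to $S_*$ by a simple path. Cauchy–Schwarz and (6) give
$$\theta_S^2\le2M^2\mathcal D+4sM^2\mathcal D\le6sM^2\mathcal D .$$
Hence $V\le6s^2M^3\mathcal D\le6\kappa^3\mathcal D$, which proves the lemma. ∎

### E.3 Proof of Theorem 3.1

Initially, $V\le M(3\kappa)^2\le9\kappa^3$. Iterating Lemma E.1 for $T$ steps gives
$$\mathbb E\,V\le9\kappa^3e^{-\kappa/3}+36\eta\kappa^6=O(\kappa^{-3}).$$
Since $\ell\le MV/2$, the particle system ends with $\mathbb E\,\ell=O(\kappa^{-2})$. By Markov's inequality and the coupling of Appendix E.1, Algorithm 1 achieves $\ell\le1/\kappa\le\epsilon$ except with probability $O(1/\kappa)\le\delta$. ∎
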